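# HOW MANY DIGITS SURVIVE RELAXATION? A SHARP BOUND FOR INEXACT GMRES WITH NORMAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In relaxed GMRES the tolerance on the matrix-vector product is $\varepsilon$ divided by the current residual norm. We ask how much of the accuracy that the fixed tolerance $\varepsilon$ delivers quickly on a given system survives this relaxation. We let $\varepsilon\to0$ and consider normal systems that have a residual polynomial of degree $k$ which reduces the residual to $\varepsilon^{1-o(1)}$ and is of moderate size near the spectrum. The degree and the condition number are assumed to be $\varepsilon^{-o(1)}$. For every $\theta<1-1/e$, the relaxed method then reaches the residual $\varepsilon^\theta$ in $O(k)$ steps, whatever the errors. The constant is sharp. For every $\theta>1-1/e$ there are such systems, with $k=O(\log(1/\varepsilon))$ and a permutation matrix of arbitrarily large order $n$, on which independent random errors keep the residual above $\varepsilon^\theta$ for $n^{1/5}$ steps with high probability. We determine the critical exponent for a general class of monotone strategies.

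**1. Introduction.** When products with a matrix can only be approximated, the user of GMRES must choose a tolerance for each of them. The cautious choice is one tolerance $\varepsilon$ throughout. Bouras and Frayssé [2] observed that the tolerance $\varepsilon/\rho_j$, where $\rho_j$ is the current residual norm, often works equally well.

Van den Eshof and Sleijpen [12] and Simoncini and Szyld [9] explained this by showing that the gap between true and computed residuals stays of order $\varepsilon$, up to factors involving the step number and the conditioning. It then remains to see whether the computed residuals become small in reasonable time. Theorem 7.1 of [12] settles this for errors that leave the Krylov subspace unchanged. The example that follows it shows that general errors can delay convergence even at the fixed tolerance $\varepsilon$. This suggests measuring the relaxed method against the fixed tolerance method, and not against the exact one. *If the fixed tolerance quickly delivers all the requested digits on a given system, how many of them does the relaxed method deliver?*

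The residual gap suggests all of them. A standard perturbation argument, recalled in Section 2.2, guarantees half. We show that the answer for normal matrices is the fraction $1-1/e$. The statement is asymptotic for $\varepsilon\to0$, with iteration counts and condition numbers of size $\varepsilon^{-o(1)}$. It assumes that the success of the fixed tolerance is certified by a residual polynomial of moderate size near the spectrum. For unitary matrices, success for all admissible errors is itself enough, at the price of a larger iteration bound. The remaining digits can be lost with a perfectly conditioned matrix and with random errors.

The closest earlier results are the following. Giraud,Ratton, and Langou [4] prove that relaxed GMRES attains a prescribed backward error, by an argument that allows as many steps as there are unknowns. Simoncini and Szyld [10] and Sifuentes, Embree, and Morgan [8] bound the effect of perturbations on the convergence of GMRES. Güttel and Nyman [5] give field-of-values bounds for inexact preconditioning, including relaxed inner tolerances. We know of no earlier sharp comparison of relaxed and fixed tolerances on the same system.

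Section 2 fixes the setting. Section 3 proves the guarantee, and Section 4 constructs the systems for which it is attained. An estimate for polynomials is deferred to Appendix A.

**2. Inexact GMRES.** We solve $Ax=b$, with $\|A\|=\|b\|=1$, from the initial guess zero. Norms are Euclidean, $\Sigma$ is the spectrum of $A$, and $\mathbb T$ is the unit circle. Apart from the products with $A$, arithmetic is exact.

The inexact Arnoldi process uses $Av_j+g_j$ in place of $Av_j$, where $v_0=b$ and $\|g_j\|\le\eta_j$. A *run* is the process for one admissible choice of errors. The $v_j$ remain orthonormal, and the first $K$ steps are those of exact GMRES for

$$\widehat A=A+\sum_{j<K}g_jv_j^*,\qquad \|\widehat A-A\|\le\sqrt K\max_{j<K}\eta_j; \tag{2.1}$$

see [12, Section 7]. For polynomials of degree at most $K$ we write $\mathcal N(Q)=\|Q(\widehat A)b\|$. The norm of the computed residual is

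$$\rho_j=\min\{\mathcal N(Q):\deg Q\le j,\ Q(0)=1\}.$$

If $\|\widehat A-A\|\le1/(2\|A^{-1}\|)$, then a breakdown in step $j$ implies $\rho_j=0$, and [12, (7.7)] gives

$$\big|\,\|b-Ax_j\|-\rho_j\big|\le2\|A^{-1}\|\sum_{i<j}\eta_i\rho_i. \tag{2.2}$$

In the absence of breakdown we define

$$u_j(\zeta)=\max\{\log|Q(\zeta)|:\deg Q\le j,\ \mathcal N(Q)\le1\},$$

so that $u_j(0)=\log(1/\rho_j)$. We denote divided differences by $Q[\zeta,z]=(Q(\zeta)-Q(z))/(\zeta-z)$.

LEMMA 2.1. *For $\deg Q\le K$, define the polynomials $Q^{(j)}(\zeta)=v_j^*Q[\zeta,\widehat A]b$. Then $Q^{(j)}=0$ if $\deg Q\le j$, and*

$$Q(\widehat A)b=Q(A)b+\sum_{j<K}Q^{(j)}(A)g_j. \tag{2.3}$$

*Proof.* If $\deg Q\le j$, then $Q[\zeta,\widehat A]b$ lies in the span of $v_0,\dots,v_{j-1}$. For monomials, (2.3) follows by inserting (2.1) in $\widehat A^m-A^m=\sum_{i<m}A^i(\widehat A-A)\widehat A^{m-1-i}$. ∎

**2.1. Relaxation strategies.** Write $\rho_j=\varepsilon^{y_j}$. A *strategy* is a nonincreasing function $t:[0,\infty)\to[0,1]$ that is positive on $[0,1)$. It prescribes the tolerances

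$$\eta_j=\varepsilon^{t(y_j)}.$$

Its *critical exponent* $\theta_*\in(0,1]$ is defined by

$$\Phi(\theta_*)=1,\qquad\text{where}\qquad\Phi(\theta)=\int_0^\theta\frac{dy}{t(y)}. \tag{2.4}$$

The fixed tolerance has $t=1$ and $\theta_*=1$. The usual relaxation $\eta_j=\min\{1,\varepsilon/\rho_j\}$ has $t(y)=\max\{1-y,0\}$, and therefore $\theta_*=1-1/e$. Since $\int_y^{\theta_*}1/t\le1$ and $t$ is nonincreasing,

$$y+t(y)\ge\theta_*\qquad(0\le y\le\theta_*). \tag{2.5}$$

Throughout, $L=\log(1/\varepsilon)$ and $\ell=\lceil L\rceil$. The letter $M=M(\varepsilon)\ge1$ denotes a prescribed function with $\log M=o(L)$. Thresholds on $\varepsilon$ and $o(1)$ terms may depend on this function and on the fixed parameters. They never depend on the dimension, the system, or the errors.

**2.2. The fixed tolerance as a benchmark.** We call $p$ a *stable polynomial* for the system if

$$p(0)=1,\qquad\|p(A)b\|\le M\varepsilon,\qquad|p(z)|\le M\ \text{ whenever }\operatorname{dist}(z,\Sigma)\le1/M.$$

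Note that $p$ need not be small on the spectrum, so it may exploit the particular right-hand side.

Suppose that $A$ is normal and $\deg p\le k\le M$. Cauchy's formula for $p(\widehat A)-p(A)$, used as in [8], gives $\rho_k\le M^{O(1)}(\varepsilon+\|\widehat A-A\|)$ when $M\|\widehat A-A\|$ is small. Every run with the fixed tolerance therefore has $\rho_k\le\varepsilon^{1-o(1)}$. For $\eta_j=\varepsilon/\rho_j$ the same argument gives only $\rho_k\le\varepsilon^{1/2-o(1)}$.

**3. The guaranteed accuracy for normal matrices.** Our first result is the following.

THEOREM 3.1. *Let $t$ be a strategy and $0<\theta<\theta_*$. There is a constant $C=C(t,\theta)$ such that the following holds for sufficiently small $\varepsilon$. Suppose that $A$ is normal, $\|A^{-1}\|\le M$, and the system has a stable polynomial of degree at most $k$, where $1\le k\le M$. Then every run with strategy $t$ satisfies $\|b-Ax_j\|\le\varepsilon^\theta$ for some $j\le Ck$.*

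The idea is that a run which slows down too early has already produced the material for a better residual polynomial. We take a weighted geometric mean of its earlier residual polynomials and glue it to a polynomial that dominates them all. The result must then be estimated separately near each eigenvalue.

**3.1. Local estimates.** Normality enters through the next lemma.

LEMMA 3.2. *Let $A$ be normal and consider $K$ steps without breakdown. Let $h>0$, $\sigma=h/(8K)$, and $\eta=\max_{j<K}\eta_j$, and assume $\sqrt K\eta\le\sigma$. There is a set $Z_0$ of at most $K$ points with the following property. Let $\Gamma$ be a circle at distance at least $h$ from $Z_0$, let $\Pi$ be the spectral projector of $A$ for its interior, and let $\deg Q\le K$. Then*

$$\|\Pi Q(\widehat A)b\|\le\|\Pi Q(A)b\|+\frac K\sigma\Big(\eta\,\mathcal N(Q)+\max_{j<K}\max_\Gamma\eta_j|Q|e^{-u_j}\Big). \tag{3.1}$$

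*If, moreover, $\deg\psi\le K$, $\mathcal N(\psi)\le1$, and $Q/\psi$ is analytic and bounded by $B$ on the closed disc bounded by $\Gamma$, then*

$$\|\Pi Q(\widehat A)b\|\le B+\frac{K\eta}\sigma\big(\mathcal N(Q)+B\big). \tag{3.2}$$

*Proof.* Let $\mathcal V$ be the span of $v_0,\dots,v_{K-1}$. Call $\zeta$ bad if $\|(\zeta-\widehat A)w\|<\sigma$ for some unit vector $w\in\mathcal V$. In that case $\|(\zeta-A)^*w\|=\|(\zeta-A)w\|\le2\sigma$. The vectors belonging to two bad points thus satisfy $|\zeta-\zeta'|\,|w^*w'|\le4\sigma$.

If $K+1$ bad points had mutual distances at least $h$, their vectors would have a strictly diagonally dominant Gram matrix. This is impossible in $\mathcal V$. Let $Z_0$ be a maximal set of bad points with mutual distances at least $h$. Then $|Z_0|\le K$, and $\Gamma$ contains no bad point.

Let $\zeta\in\Gamma$, $\deg\phi\le K$, and $Q(\zeta)=q\phi(\zeta)$. The vector $w=Q[\zeta,\widehat A]b-q\,\phi[\zeta,\widehat A]b$ lies in $\mathcal V$, and $(\zeta-\widehat A)w=q\,\phi(\widehat A)b-Q(\widehat A)b$. Hence

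$$|Q^{(j)}(\zeta)-q\,\phi^{(j)}(\zeta)|\le\big(\mathcal N(Q)+|q|\,\mathcal N(\phi)\big)/\sigma. \tag{3.3}$$

For (3.1), let $\phi$ attain $u_j(\zeta)$, so that $\phi^{(j)}=0$. Extend the resulting bound on $Q^{(j)}$ to the disc by the maximum principle, and use (2.3).

For (3.2), take $\phi=\psi$ and $q=Q/\psi$. By (2.3),

$$\Pi Q(\widehat A)b-q(A)\Pi\psi(\widehat A)b=\sum_{j<K}(Q^{(j)}-q\psi^{(j)})(A)\,\Pi g_j,$$

where the functions of $A$ act on the range of $\Pi$. Apply (3.3) and the maximum principle again. ∎

**3.2. The behavior of the computed residuals.** We use the extension theorem of Ohsawa and Takegoshi [7, Theorem 1] for a single point in the plane. If $U$ is subharmonic on $\mathbb C$ and $U(0)>-\infty$, then there is an entire function $P$ with

$$P(0)=e^{U(0)},\qquad\int_{\mathbb C}\frac{|P|^2e^{-2U}}{(1+|z|^2)^2}\le C_0. \tag{3.4}$$

The integral is with respect to area, and $C_0$ is an absolute constant.

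The next proposition allows a part $Y$ of the spectrum on which $p$ does not reduce $b$. This generality is needed in Section 4. For Theorem 3.1 one takes $Y=\emptyset$ and $s=1$.

PROPOSITION 3.3. *Fix a strategy $t$, a number $\theta\in(0,1)$, and a polynomial $s$ with $\omega:=1+\log|s(0)|>\Phi(\theta)$. There is a constant $C=C(t,\theta,s)$ such that the following holds for sufficiently small $\varepsilon$. Let $A$ be normal with $\|A^{-1}\|\le M$, and let $Y\subset\Sigma$. Let $p(0)=1$ and $\deg p\le k$, where $1\le k\le M$. Assume that*

1. *$|p|\le M$ and $|s|\le1$ within distance $1/M$ of $\Sigma$;*
2. *$|s|\le1/e$ within distance $1/M$ of $Y$;*
3. *the spectral component of $p(A)b$ belonging to $\Sigma\setminus Y$ has norm at most $M\varepsilon$.*

*Then every run with strategy $t$ has $\rho_j\le\varepsilon^\theta$ for some $j\le C(k+\ell\deg s)$.*

*Proof.* Choose $\theta'\in(\theta,1)$ with $\Phi(\theta')<\omega$. Put $c_0=t(\theta')$ and $\gamma=c_0(\omega-\Phi(\theta'))$. Fix $\delta>0$ with $\theta+2\delta\le\theta'$ and $9\delta\le\min\{\gamma,c_0\}$.

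Let $D=k+\ell\deg s$, and suppose that $\rho_j>\varepsilon^\theta$ for all $j\le\lceil1/\delta\rceil D$. In these steps $\eta_j\le\varepsilon^{c_0}$, and there is no breakdown. We derive a contradiction.

*Step 1: a window with little progress.* By the pigeonhole principle there are $J$ and $K=J+D\le\lceil1/\delta\rceil D$ with $y_K\le y_J+\delta$. Note that $K=\varepsilon^{-o(1)}$. With $r=\lfloor y_J/\delta\rfloor\le1/\delta$, we have

$$y_K<(r+2)\delta. \tag{3.5}$$

For $0\le i\le r$, let $j_i\le J$ be the first index with $y_{j_i}\ge i\delta$. Let $\psi_i$ be the GMRES polynomial of step $j_i$, divided by $\rho_{j_i}$. Thus $\mathcal N(\psi_i)=1$ and $\psi_0=1$. Define

$$t_i=t((i+2)\delta),\qquad a_i=\max_{i'\le i}\log|\psi_{i'}|,\qquad a=a_r.$$

The $a_i$ are subharmonic and nondecreasing in $i$, with $a_0=0$ and $a_i(0)\ge i\delta L$. For each $j<K$, the index $i=\min\{r,\lfloor y_j/\delta\rfloor\}$ satisfies

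$$\eta_j\le\varepsilon^{t_i},\qquad u_j\ge a_i. \tag{3.6}$$

*Step 2: a weighted mean.* Put $c=t_r\ge c_0$, $\mu_i=c/t_i$, and $\mu_{-1}=0$. The $\mu_i$ are nondecreasing and $\mu_r=1$. Hence

$$F=\sum_{i=0}^r(\mu_i-\mu_{i-1})a_i+cL(1+\log|s|)$$

is subharmonic. Summation by parts and the inequality $\delta\sum_{i<r}1/t_i\le\Phi(\theta')$ give

$$F(0)\ge\Big(r\delta-\delta\sum_{i<r}\mu_i+c\omega\Big)L\ge(r\delta+\gamma)L. \tag{3.7}$$

Since $\mu_it_i=c$, we also have, for every $i$,

$$F\le\mu_i(a_i+t_iL)+(1-\mu_i)a+cL\log|s|. \tag{3.8}$$

Consequently, within distance $1/M$ of $\Sigma$,

$$F>a\quad\Longrightarrow\quad a\le a_i+t_iL\ \text{ for all }i. \tag{3.9}$$

Within distance $1/M$ of $Y$, the case $i=r$ of (3.8) gives $F\le a$.

*Step 3: one polynomial of size $e^a$.* Put $h=\varepsilon^\delta$ and $H=4(r+3)Kh$. For small $\varepsilon$, Lemma 3.2 applies and $3H<1/M$.

Let $\psi=(r+1)^{-1}\sum_i\alpha_i\psi_i$, with independent $\alpha_i$ uniformly distributed on $\mathbb T$. Then $\mathcal N(\psi)\le1$ and $\log|\psi|\le a$. Fix $z$ and condition on all phases except that of the largest term. This shows that $|\psi(z)|\le\tau e^{a(z)}/(r+1)$ has probability at most $\tau$. We can therefore fix the phases so that $|\psi|\ge h^2\varepsilon^{o(1)}e^a$ at all $O(K^2/h^2)$ points of a square grid of mesh $h/(8K)$ in $|z|\le3$.

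Let $Z$ consist of $Z_0$ and the zeros of $\psi,\psi_0,\dots,\psi_r$. Then $|Z|h\le H/4$. Put

$$G=\{z:|z|\le2,\ \operatorname{dist}(z,Z)\ge h/2\}.$$

Between a point of $G$ and the nearest grid point, $\log|\psi|$ and each $\log|\psi_i|$ change by at most $1/2$. For small $\varepsilon$ it follows that

$$\log|\psi|\ge a-3\delta L\quad\text{on }G. \tag{3.10}$$

*Step 4: gluing.* By (3.5) and (3.7), the open set $\{F-3\delta L>\log|\psi|\}$ contains the origin. Let $\Omega$ be its component containing the origin. By (3.10), $F>a$ on $\Omega\cap G$.

Define $U=F-3\delta L$ on $\Omega$ and $U=\log|\psi|$ elsewhere. The two expressions agree on $\partial\Omega$, and $U\ge\log|\psi|$ everywhere. Hence $U$ is subharmonic.

Let $P$ be given by (3.4). At infinity, $U\le(J+\ell\deg s)\log|z|+O(1)$. Convergence of the integral therefore forces $P$ to be a polynomial of degree at most $J+\ell\deg s$. The product $Q=pP$ satisfies

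$$\deg Q\le K,\qquad\log|Q(0)|\ge(r\delta+\gamma-3\delta)L. \tag{3.11}$$

*Step 5: the size of $Q(\widehat A)b$ near an eigenvalue.* For $\lambda\in\Sigma$, choose a circle $\Gamma$ centered at $\lambda$, with radius in $[H,2H]$ and at distance at least $h$ from $Z$. This is possible because the excluded radii have measure at most $2|Z|h<H$. Let $\mathcal R\subset G$ be the closed annulus of points within $h/2$ of $\Gamma$, and let $\mathcal D$ be the closed disc bounded by its outer circle. We claim that

$$\|\Pi Q(\widehat A)b\|\le\varepsilon^{-o(1)}\big(h^{-2}+h^{-1}\varepsilon^{c_0}\mathcal N(Q)\big). \tag{3.12}$$

Suppose first that $\mathcal D$ does not meet $\Omega$. By (3.4), $P/\psi$ is square integrable on $\mathcal D$, so it has no pole in the interior. The mean value inequality bounds it by $O(1/h)$ on $\Gamma$. Now (3.2), with $B=O(M/h)$, gives (3.12).

Suppose next that $\mathcal D$ meets $\Omega$. The set $\Omega$ is connected and contains the origin, and $|\lambda|\ge1/M$. It therefore meets every circle about $\lambda$ with radius between that of $\mathcal D$ and $1/M$. This has three consequences.

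- There is a point of $\mathcal R$ at which $F>a$, so the conclusion of (3.9) holds there.
- The disc $\mathcal D$ contains no point of $Y$. Its diameter is below $1/M$ for small $\varepsilon$, and $F\le a$ within $1/M$ of $Y$.
- For all radii in $[0,1/M]$ outside a set of measure $4H$, the circle about $\lambda$ contains a point of $\Omega\cap G$. At such a point, (3.9) with $i=0$ gives $a\le L$, so every $|\psi_i|$ is at most $1/\varepsilon$.

By the last property and Lemma A.1, each $\max\{0,\log|\psi_i|\}$ varies by $o(L)$ on $\mathcal R$. The same is then true of each $a_i$. Together with the first property and (3.8), this shows that

$$U\le\max\{F,a\}\le a_i+t_iL+o(L)\quad\text{on }\mathcal R,\text{ for all }i.$$

The mean value inequality and (3.4) now give

$$|P|\le h^{-1}\varepsilon^{-t_i-o(1)}e^{a_i}\quad\text{on }\Gamma,\text{ for all }i.$$

The case $i=0$ and assumption 3 yield $\|\Pi Q(A)b\|\le h^{-1}\varepsilon^{-o(1)}$. By (3.6), we also have $\eta_j|Q|e^{-u_j}\le h^{-1}\varepsilon^{-o(1)}$ on $\Gamma$ for every $j<K$. Thus (3.1) gives (3.12).

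*Step 6: conclusion.* The interiors of $O(h^{-2})$ of the circles $\Gamma$ cover $\Sigma$. Summing the squares of (3.12), we obtain

$$\mathcal N(Q)\le\varepsilon^{-o(1)}\big(h^{-3}+h^{-2}\varepsilon^{c_0}\mathcal N(Q)\big).$$

Since $2\delta<c_0$, it follows that $\mathcal N(Q)\le\varepsilon^{-3\delta-o(1)}$. By (3.11) and the optimality of GMRES,

$$y_K\ge r\delta+\gamma-6\delta-o(1)\ge(r+3)\delta-o(1).$$

This contradicts (3.5). ∎

*Proof of Theorem 3.1.* Choose $\theta_1\in(\theta,\theta_*)$. Apply Proposition 3.3 with this exponent, $s=1$, and $Y=\emptyset$. At the first $j$ with $\rho_j\le\varepsilon^{\theta_1}$, (2.2) and (2.5) give

$$\|b-Ax_j\|\le\varepsilon^{\theta_1}+2Mj\varepsilon^{\theta_*}\le\varepsilon^\theta.\qquad∎$$

**3.3. The case of a unitary matrix.** Here the hypothesis can be stated without reference to polynomials.

COROLLARY 3.4. *Let $t$ be a strategy, $0<\theta<\theta_*$, and $\varepsilon$ sufficiently small. Let $A$ be unitary. Suppose that every run with the fixed tolerance $\varepsilon$ reaches a true residual of at most $M\varepsilon$ within $k\le M$ steps. Then every run with strategy $t$ reaches a true residual of at most $\varepsilon^\theta$ within $C(t,\theta)k^2L$ steps.*

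*Proof.* It suffices to find a stable polynomial of degree $O(k^2L)$, with $M$ replaced by another function of size $\varepsilon^{-o(1)}$. Divide $\mathbb T$ into $R=13k$ equal half-open arcs.

Suppose that one arc contains no eigenvalue. After a rotation, $\Sigma$ avoids $|\arg z|<\alpha=\pi/R$. With the Chebyshev polynomial $T_\nu$ of degree $\nu=\lceil4L/\alpha^2\rceil$, put

$$p(z)=z^\nu T_\nu\Big(\frac{z+z^{-1}+1-\cos\alpha}{1+\cos\alpha}\Big).$$

This polynomial is $O(1)$ within distance $\nu^{-2}$ of $\Sigma$, and $p(0)=\frac12\cos(\alpha/2)^{-2\nu}\ge1/(2\varepsilon)$. Hence $p/p(0)$ is stable.

Otherwise, choose orthonormal eigenvectors $w_1,\dots,w_R$ with one eigenvalue $\lambda_i$ in each arc. Add to $b$ the vectors $\varepsilon w_i/(4\sqrt R)$, with phases aligned to its components, and normalize. The result $b'$ satisfies $\|b-b'\|\le\varepsilon/2$ and $|w_i^*b'|\ge\varepsilon/(5\sqrt R)$.

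There is a unitary $W$ with $Wb'=b$ and $\|W-I\|\le\varepsilon/2$. Exact GMRES for $WAW^*$ is thus an admissible run with the fixed tolerance. By the hypothesis and (2.2), it provides $p$ with $p(0)=1$, $\deg p\le k$, and $\|p(A)b'\|\le3M\varepsilon$. In particular, $|p(\lambda_i)|\le15M\sqrt R$.

Since $2\pi k/R<1/2$, Bernstein's inequality gives $|p|\le30M\sqrt R$ on $\mathbb T$. This bound grows by at most a factor $e$ within distance $1/k$. Finally, $\|p(A)b\|\le18M\sqrt R\,\varepsilon$. ∎

**4. Stagnation under random errors.** By *random errors* we mean $g_j=\eta_j\xi_j$, where the $\xi_j$ are independent and uniformly distributed on the unit sphere of $\mathbb R^n$.

THEOREM 4.1. *Let $t$ be a strategy and $\theta>\theta_*$. There is a constant $C=C(t,\theta)$ with the following property. For sufficiently small $\varepsilon$, every $K\ge CL$, and every $n>48K^4$, there are a permutation matrix $A$ of order $n$, a real unit vector $b$, and an integer $k\le CL$ such that:*

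1. *$A^kb=b$, the polynomial $1-z^k$ is stable with $M=L^2$, and every run with the fixed tolerance $\varepsilon$ reaches a true residual of at most $4k^{3/2}\varepsilon$ within $k$ steps;*
2. *with strategy $t$ and random errors, with probability at least $1-48K^4/n$,*

$$\|b-Ax\|\ge\varepsilon^\theta\quad\text{for all }x\in\operatorname{span}\{v_0,\dots,v_{K-1}\}.$$

The construction divides the unit circle into sectors, which GMRES resolves one after another. Each resolved sector lowers the residual, so the next is treated with a larger tolerance. The errors then excite eigenvectors in that sector that are absent from $b$. In the end the excited eigenvalues surround the origin. A staircase of this kind also produces the constant $1-1/e$ in online matching [6].

**4.1. The linear system.** Fix $m\ge3$ with $2/m<\theta-\theta_*$, and put $d=6m$. Integrals over $\mathbb T$ refer to normalized arc length, and $\|Q\|$ denotes the $L^2(\mathbb T)$ norm of a polynomial. For $1\le i\le m$, let

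$$I_i=\{z\in\mathbb T:(i-1)\pi/m\le|\arg z|<i\pi/m\}.$$

We smooth these sectors with a kernel of Jackson type. Let $\kappa(z)=((1+z+\dots+z^{d-1})/d)^\ell$, and let $f_i$ be the convolution of the indicator of $I_i$ with $|\kappa|^2/\|\kappa\|^2$. Then

$$f_i\ge0,\qquad\sum_if_i=1,\qquad\int f_i=1/m. \tag{4.1}$$

We have $\|\kappa\|^2\ge1/(d\ell)$, and $|\kappa(z)|\le3^{-\ell}$ for $z\in\mathbb T$ with $|z-1|\ge6/d$. Thus, for small $\varepsilon$,

$$f_i(z)\le\varepsilon\quad\text{if }\operatorname{dist}(z,I_i)\ge6/d. \tag{4.2}$$

The function $q_i=z^{d\ell}f_i$ is a real polynomial of degree less than $2d\ell$, with $q_i(0)=0$.

Let $C_N$ be the cyclic shift of order $N$. For an integer $B\ge4$, chosen below independently of $\varepsilon$, put

$$n_i=B^id\ell,\qquad J_i=n_i-2d\ell,\qquad n'=n_1+\dots+n_m.$$

We take $C$ so large that $n'\le CL\le K$. Define

$$A=C_{n_1}\oplus\dots\oplus C_{n_m}\oplus C_{n-n'},\qquad b=\nu^{-1}\big(q_1(C_{n_1})e_1\oplus\dots\oplus q_m(C_{n_m})e_1\oplus0\big),$$

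where $\nu^2=\sum_i\|q_i\|^2\in[1/m,1]$. Define $\theta_i$ by $\Phi(\theta_i)=i/m$ for $0\le i\le m$.

LEMMA 4.2. *For a suitable $B$ and sufficiently small $\varepsilon$, every run with strategy $t$ and without breakdown has tolerances $\beta_i=\eta_{J_i}$ that satisfy*

$$(\beta_1\cdots\beta_m)^{1/m}\ge\varepsilon^{\theta_*+2/m}.$$

*Proof.* Let $i\ge3$, and let $Y_i$ be the set of points of $\mathbb T$ within distance $6/d$ of $I_i\cup\dots\cup I_m$. Its measure is at most $1-(i-1)/m+3/d$, which is less than $1-(i-2)/m$.

There is therefore a polynomial $E$ with $\operatorname{Re}E<0$ on $\mathbb T$, $\operatorname{Re}E<-1$ on $Y_i$, and $\operatorname{Re}E(0)>(i-2)/m-1$. A sufficiently long Taylor polynomial $s_i$ of $e^E$ satisfies

$$|s_i|<1\text{ on }\mathbb T,\qquad|s_i|<1/e\text{ on }Y_i,\qquad1+\log|s_i(0)|>\Phi(\theta_{i-2}).$$

It depends on neither $\varepsilon$ nor $B$.

The polynomial $p=1-z^{n_{i-1}}$ annihilates the first $i-1$ blocks of $A$. By (4.2), the spectral component of $p(A)b$ outside $Y_i$ has norm at most $2m\varepsilon$. Proposition 3.3, with $M=L^2$, shows that the computed residual reaches $\varepsilon^{\theta_{i-2}}$ within $C_1(n_{i-1}+\ell)$ steps, where $C_1$ is independent of $B$. For large $B$ this number is at most $J_i$. Hence $\beta_i\ge\varepsilon^{t(\theta_{i-2})}$.

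We also have $\beta_1,\beta_2\ge\varepsilon$. Finally, monotonicity of $t$ gives $t(\theta_i)/m\le\theta_i-\theta_{i-1}$. Summing the exponents proves the lemma. ∎

**4.2. The true residuals.** We can now compare the two methods.

*Proof of Theorem 4.1.* Take $k=n_m$. Then $A^kb=b$, and $|1-z^k|\le1+e$ within distance $1/k$ of $\mathbb T$. For the fixed tolerance,

$$\rho_k\le\|\widehat A^k-A^k\|\le(1+\sqrt k\,\varepsilon)^k-1\le2k^{3/2}\varepsilon,$$

unless the computed residual vanishes earlier. With (2.2), this proves the first assertion.

With random errors there is almost surely no breakdown in the first $K$ steps. Consider the first $n'$ coordinate vectors together with the vectors $A^a\xi_j$, $0\le a,j<K$. These are at most $2K^2$ unit vectors. Each off-diagonal entry of their Gram matrix has second moment at most $3/n$. For the entries $\xi_j^TA^a\xi_j$ with $0<|a|<K$, this follows from

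$$\mathbb E\,|\xi_j^TA^a\xi_j|^2\le\big(|\operatorname{tr}A^a|^2+2n\big)/n^2,\qquad|\operatorname{tr}A^a|\le n'\le K.$$

The other entries have second moment at most $1/n$. By Markov's inequality for the squared Frobenius norm, the Gram matrix is at least $\frac12I$ with probability at least $1-48K^4/n$. We assume this event from now on. By (2.3),

$$\|R(A)b\|\le\sqrt2\,\mathcal N(R)\qquad(\deg R<K). \tag{4.3}$$

Let $x=Q(\widehat A)b$ with $\deg Q<K$. Put $P=1-zQ$ and $\tau=\|b-Ax\|$. By (2.3),

$$b-Ax=P(A)b-\sum_j\eta_jAQ^{(j)}(A)\xi_j,$$

and the bound on the Gram matrix gives

$$\|P(A)b\|^2+\sum_j\eta_j^2\|Q^{(j)}\|^2\le2\tau^2. \tag{4.4}$$

We claim that

$$\beta_i\|Pq_i\|\le9\tau\qquad(1\le i\le m). \tag{4.5}$$

Fix $i$, and write $N=n_i$ and $q=q_i$. The $i$-th block of $\nu R(A)b$ is the coefficient vector of $Rq$ modulo $z^N-1$. Let $\Lambda(R)$ be its coefficient of $z^{N-1}$. Then $|\Lambda(R)|\le\|R(A)b\|$, and $\Lambda(R)=0$ if $\deg R<J_i$.

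Write $Qq=(z^N-1)S+T$ with $\deg T<N$. Taking divided differences gives

$$Q[\zeta,z]q(z)+Q(\zeta)q[\zeta,z]=(z^N-1)S[\zeta,z]+S(\zeta)\frac{\zeta^N-z^N}{\zeta-z}+T[\zeta,z].$$

Comparing coefficients of $z^{N-1}$ modulo $z^N-1$ shows that $S(\zeta)=\Lambda(Q[\zeta,\cdot\,])$.

Let $\pi_j$ be the polynomial of degree $j$ with $v_j=\pi_j(\widehat A)b$. Then $Q[\zeta,\cdot\,]=\sum_jQ^{(j)}(\zeta)\pi_j$, and $\Lambda$ annihilates the terms with $j<J_i$. Applying (4.3) to the sum of the remaining terms gives

$$|S(\zeta)|^2\le2\sum_{j\ge J_i}|Q^{(j)}(\zeta)|^2.$$

Since $\eta_j\ge\beta_i$ for $j\ge J_i$, integration and (4.4) yield $\|S\|\le2\tau/\beta_i$.

Let $T'$ be the remainder of $Pq$ modulo $z^N-1$. By (4.4), $\|T'\|\le\sqrt2\,\tau$. From $Pq=q-zQq$ we obtain

$$Pq=(z^N-1)(s_0-zS)+T'$$

with a constant $s_0$. As $q(0)=0$, we have $s_0=T'(0)$. Hence $\|Pq\|\le2\|S\|+3\|T'\|$, which proves (4.5) because $\beta_i\le1$.

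The last step is the elementary half of Szegő's theorem [11]. Put $W=\sum_i\beta_if_i$. By (4.5), $\|PW\|\le9m\tau$. By (4.1) and concavity of the logarithm, $\int\log W\ge\frac1m\sum_i\log\beta_i$. Since $P(0)=1$, Jensen's inequality gives

$$0\le\int\log|P|\le\log\|PW\|-\int\log W.$$

With Lemma 4.2, we conclude that $\tau\ge\varepsilon^{\theta_*+2/m}/(9m)\ge\varepsilon^\theta$ for small $\varepsilon$. ∎

**4.3. Discussion.** For $\eta_j=\varepsilon/\rho_j$ and $K=\varepsilon^{-o(1)}$, the residual gap in this example is only $\varepsilon^{1-o(1)}$. It is the computed residual that stagnates. Theorem 4.1 covers every vector in the search space, so neither FOM nor any other extraction from that space recovers the lost digits. This supports the view in [12] that the construction of the subspace, and not the optimality property, decides the success of relaxation.

The example depends on a spectrum that surrounds the origin. Suppose instead that $A$ is Hermitian with $\|A^{-1}\|\le M$, and let $\theta<1$. For $\varepsilon^{-o(1)}$ steps, as long as $\rho_j>\varepsilon^\theta$, (2.1) gives $\|I-\widehat A^2\|\le1-1/(2M^2)$. The computed residual therefore reaches $\varepsilon^\theta$ in $O(M^2L)$ steps.

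**5. Conclusions and outlook.** For normal systems with a stable polynomial, the accuracy that a strategy guarantees in $\varepsilon^{-o(1)}$ steps has the exponent $\theta_*$ in (2.4). For $\eta_j=\varepsilon/\rho_j^\gamma$ with $0<\gamma\le1$, this gives $\theta_*=(1-e^{-\gamma})/\gamma$. To guarantee a residual $\tau$ on this class with the usual strategy, one must start, to leading order, from the tolerance $\tau^{e/(e-1)}$. That is about 58 percent more digits than requested.

Equation (2.4) says that $\theta_*$ is the harmonic mean of $t$ over $[0,\theta_*]$. Only the fixed tolerance has $\theta_*=1$. Moreover, the constant strategy $t=\theta_*$ gives the same guarantee as $t$, and it uses no more digits on average over these residual levels. Any saving in that average must therefore come from properties of the system beyond those assumed here.

Our results are asymptotic, and we have not estimated the constants or the size of the effect at practical tolerances. We also leave open whether Corollary 3.4 extends to all normal matrices with a polynomial bound on the number of steps.

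**Appendix A. A technical result.** We use the Remez inequality [1, Theorem 5.1.1]. Suppose that a real polynomial of degree at most $K$ is bounded in modulus by $1$ on an interval, apart from a subset of relative measure $\sigma<1$. Then it is bounded by $T_K((1+\sigma)/(1-\sigma))$ on the whole interval. This bound tends to $1$ when $K\sqrt\sigma\to0$.

LEMMA A.1. *Fix $\delta>0$. Let $h=\varepsilon^\delta\le H$, and let $K$, $M$, and $H/h$ be $\varepsilon^{-o(1)}$. Let $f$ be a polynomial of degree at most $K$ such that*

$$\min_{|z-\lambda|=R}|f(z)|\le1/\varepsilon$$

*for all $R\in[0,1/M]$ outside a set of measure $4H$. Then $\max\{0,\log|f|\}$ varies by $o(L)$ on the set of points of $|z-\lambda|\le3H$ that have distance at least $h/2$ from the zeros of $f$.*

*Proof.* Take $\lambda=0$ and write $f(z)=c\prod(z-z_i)$. The real polynomial $f^*(R)=|c|\prod(R-|z_i|)$ satisfies $|f^*(|z|)|\le|f(z)|$. Apply the Remez inequality on $[-h^{1/4},1/M]$. The exceptional set has relative measure at most $M(h^{1/4}+4H)$, so for small $\varepsilon$

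$$|c|\prod(h^{1/4}+|z_i|)=|f^*(-h^{1/4})|\le2/\varepsilon.$$

Let $N$ be the number of zeros with $|z_i|\le h^{1/2}$. For $|z|\le3H\le h^{1/2}$, a comparison of factors gives $|f(z)|\le2\varepsilon^{-1}(2h^{1/4})^N$. If $N\ge5/\delta$, this is at most $1$, and there is nothing to prove.

Otherwise, these $N$ zeros contribute at most $(5/\delta)\log(1+12H/h)=o(L)$ to the variation of $\log|f|$ on the stated set. The remaining zeros contribute $O(KH/h^{1/2})=o(1)$. ∎

**REFERENCES**

[1] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[2] A. Bouras and V. Frayssé, *Inexact matrix-vector products in Krylov methods for solving linear systems: a relaxation strategy*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 660–678.

[3] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995. (Background on subharmonic functions, including the gluing used in Section 3.2.)

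[4] L. Giraud, S. Gratton, and J. Langou, *Convergence in backward error of relaxed GMRES*, SIAM J. Sci. Comput., 29 (2007), pp. 710–728.

[5] S. Güttel and L. Nyman, *An Elman-type bound for flexible GMRES*, arXiv:2612.06045, 2026.

[6] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, *An optimal algorithm for on-line bipartite matching*, in Proc. 22nd ACM Symposium on Theory of Computing, 1990, pp. 352–358.

[7] T. Ohsawa and K. Takegoshi, *On the extension of $L^2$ holomorphic functions*, Math. Z., 195 (1987), pp. 197–204.

[8] J. A. Sifuentes, M. Embree, and R. B. Morgan, *GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1066–1088.

[9] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003), pp. 454–477.

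[10] V. Simoncini and D. B. Szyld, *On the occurrence of superlinear convergence of exact and inexact Krylov subspace methods*, SIAM Rev., 47 (2005), pp. 247–272.

[11] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, RI, 1975.

[12] J. van den Eshof and G. L. G. Sleijpen, *Inexact Krylov subspace methods for linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 125–153. Numbering refers to the revised preprint of June 5, 2003.
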